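# Hybrid Scheduling with Local Traffic in Half- and Full-Duplex Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Greedy Maximal Scheduling (H-GMS) is a random-access algorithm for a cell in which a full-duplex (FD) access point (AP) serves half-duplex (HD) and FD users. When every packet crosses one link, it is throughput-optimal for a wide range of weight functions $f$. We ask whether this remains true when users send packets to one another through the AP. We show that a single such flow can make H-GMS transient at a load below capacity, with uniform access probabilities and only one FD user. This holds whenever $\exp f$ grows at least linearly or is regularly varying with index in $(0,1)$, which covers $f(x)=b\log(1+x)$ and $f(x)=x^b$ for every $b>0$. Centralized GMS is stable in the same examples. When $\exp f$ grows at least linearly, the fraction of capacity that H-GMS guarantees over all networks and access probabilities is exactly $1/2$. Finally, we prove that throughput optimality is restored for all local traffic if the AP's weight is bounded by a sublinear power and is of smaller order than the users' weight.

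## I. Introduction

An FD user can use its uplink (UL) and downlink (DL) in the same slot. Chen, Diakonikolas, Ghaderi, and Zussman [1] designed H-GMS to exploit this in a cell that also contains HD users. Each user contends for its UL, and the AP contends for its longest DL. When a link of an FD user wins, the opposite link transmits with it. They proved throughput optimality for both slow and aggressive weight functions, and interpreted H-GMS as a distributed approximation of Greedy Maximal Scheduling (GMS).

In [1], all queues have external arrivals. However, an AP also forwards packets between its own users. Such *local traffic* crosses one UL and then one DL. In an all-HD cell this is harmless, since every busy slot completes exactly one of the outstanding transmissions. The FD gain, in contrast, requires packets to be present in both directions at once, and with local traffic the scheduler itself determines when DL packets appear. We therefore ask: *does H-GMS keep its throughput guarantee when users talk to each other?*

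We obtain three answers.

**Aggressive weights.** If $\exp f$ grows at least linearly, ULs deliver packets in bursts comparable to the whole backlog. For any access probabilities, this destabilizes a three-user cell at loads close to capacity. With many users and unfavorable access probabilities, the entire factor-two FD gain is lost.

**Sublinear power weights.** If $\exp f$ grows like $x^b$ with $0<b<1$, bursts vanish on the fluid scale. H-GMS can nevertheless be unstable near capacity. When the AP serves a DL, the opposite UL drains for free and stops contending. The released air time goes to the UL that feeds this DL. We turn this feedback into an oscillation that multiplies the backlog in every cycle.

**A slower weight at the AP.** If the AP has its own, suitably slower weight function, H-GMS is throughput-optimal for all local traffic. This change needs no additional messages and no knowledge of rates or destinations.

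To summarize, *with local traffic, no common power weight makes H-GMS throughput-optimal, whereas two different power weights can.* The negative result covers all four weight functions simulated in [1].

Section II discusses related work, Section III gives the model, and Section IV states the results. Section V sets up fluid limits, Sections VI–VIII prove the three theorems, and Section IX concludes.

## II. Related Work

For multihop traffic, backpressure is throughput-optimal [2] and can be combined with CSMA [3]. Local Pooling gives conditions for the optimality of GMS [4], and has a multihop version based on differential backlogs [5]. Shneer and Stolyar [6] prove stability of a different decentralized access rule in symmetric multihop networks.

That routing can destabilize a natural policy is known from Kumar and Seidman [7] and Rybko and Stolyar [8]. Andrews and Zhang [9] showed this for longest-queue policies in networks of switches, and Bramson, D'Auria, and Walton [10] for MaxWeight without backpressure. We borrow from this literature the method of exhibiting a growing fluid cycle. Our repair relies on the familiar stabilizing effect of giving priority to upstream buffers [11].

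For single-hop random access, Ghaderi, Borst, and Whiting [12] showed that aggressive weights can be unstable on certain conflict graphs. Simatos, Bouman, and Borst [13] showed that holding the channel while a partner queue is empty increases heavy-traffic delay. Averaging for polynomial weights is studied in [14].

The closest work is [1], which supplies the algorithm and the single-hop fluid analysis. Our examples stay within its single collision domain, with at most two active links and at most two hops per packet. To our knowledge, H-GMS has not been analyzed with forwarding.

## III. Model and Preliminaries

### A. Network and Traffic Model

There is one FD AP and there are $N$ users, divided into FD users $\mathcal N_F$ and HD users $\mathcal N_H$. A schedule is empty, a single link, or both links of one FD user. Let $U_i(n)$ and $D_i(n)$ be the UL and DL queue lengths of user $i$ at the end of slot $n$. Let $Q(n)$ be the vector of all queues and $\|Q(n)\|$ their sum.

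External arrivals are independent Bernoulli processes, with rate $\lambda_i\in[0,1)$ at UL $i$ and $\nu_i\in[0,1)$ at DL $i$. A packet sent on UL $i$ independently joins DL $j$ with probability $P_{ij}$, and leaves with probability $1-\sum_jP_{ij}$. Packets sent on a DL leave. Thus DL $j$ has load
$$\lambda_j^{\rm d}=\nu_j+\sum_i\lambda_iP_{ij}.$$

In each slot, the schedule is chosen first. Each scheduled nonempty link then sends one packet, and finally new and forwarded packets join their queues. Up to this ordering convention, $P=0$ is the model of [1].

### B. Capacity Region and Throughput Optimality

Define
$$\rho=\sum_{i\in\mathcal N_F}\max\{\lambda_i,\lambda_i^{\rm d}\}+\sum_{i\in\mathcal N_H}(\lambda_i+\lambda_i^{\rm d}),\qquad \rho_{\rm HD}=\sum_i(\lambda_i+\lambda_i^{\rm d})\le2\rho .$$
No algorithm can support $\rho>1$, and no all-HD cell can support $\rho_{\rm HD}>1$.

Under the algorithms below, the system is a Markov chain whose empty idle state is accessible from every state. We restrict the chain to the communicating class of that state, and call it *stable* if it is positive recurrent. An algorithm is *throughput-optimal with local traffic* if it is stable for every network and every $(\lambda,\nu,P)$ with $\rho<1$.

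## IV. Scheduling Algorithms and Main Results

### A. Centralized GMS

GMS schedules a link with the longest queue, together with the opposite link if its user is FD.

**Proposition 1.** *If $\rho<1$ and $\sum_iP_{ij}\le1$ for every $j\in\mathcal N_F$, then GMS is stable.*

The proof is in Appendix A.

### B. H-GMS

The *contenders* are the users $1,\dots,N$ and the AP, which has index $0$. They have fixed access probabilities $\alpha_k>0$ that sum to one. We allow separate weight functions for ULs and DLs, and write $w_{\rm u}=\exp f_{\rm u}$ and $w_{\rm d}=\exp f_{\rm d}$. Both weights are finite, nondecreasing, unbounded, and at least $1$. A link with queue length $x$ and weight $w$ has *transmission probability* $w(x)/(1+w(x))$.

> **H-GMS, in each slot.**
> 1. If the previous slot was idle, draw contender $k$ with probability $\alpha_k$. The candidate is UL $k$ if $k\ge1$, and a longest DL if $k=0$. Ties are broken by a fixed function of the DL queue lengths.
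> 2. Otherwise, the candidate is the previous slot's initiator.
> 3. With its transmission probability, the candidate becomes the *initiator*. It is then scheduled, together with the opposite link if its user is FD. Otherwise, the slot is idle.

Algorithm 2 of [1] is the case $w_{\rm u}=w_{\rm d}$. A *visit* is a maximal run of non-idle slots. It begins with an *activation* and ends with a *release*.

### C. Main Results

We consider two classes of weights.

- **(A)** For some $\kappa>0$, $w_{\rm u}(x)\ge\kappa x$ and $w_{\rm d}(x)\ge\kappa x$ for all $x$.
- **(B)** $w_{\rm u}=w_{\rm d}=w$, and for some $b\in(0,1)$, $w(\gamma x)/w(x)\to\gamma^b$ as $x\to\infty$ for every $\gamma>0$.

**Theorem 1.** *Under (A) or (B), there is a network with one FD user, one nonzero entry of $P$, and $\rho<1$, in which H-GMS with uniform access probabilities is transient. Under (A), three users suffice, and such traffic exists for every choice of access probabilities.*

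By Proposition 1, GMS is stable in these examples.

**Theorem 2.** *H-GMS is stable whenever $\rho_{\rm HD}<1$, and hence whenever $\rho<1/2$. Under (A), for every $\rho\in(1/2,1)$ there are an all-FD network, traffic of load $\rho$, and access probabilities for which H-GMS is not stable.*

**Theorem 3.** *Suppose that*
$$w_{\rm d}(x)=O(x^\beta)\ \text{ for some }\beta<1,\qquad \lim_{x\to\infty}\frac{w_{\rm d}(x)}{w_{\rm u}(\gamma x)}=0\ \text{ for every }\gamma>0. \tag{1}$$
*Then H-GMS is throughput-optimal with local traffic, for all access probabilities.*

Theorems 1 and 3 classify the power weights for which the AP is no more aggressive than the users.

**Corollary 1.** *Let $f_{\rm u}(x)=a\log(1+x)$ and $f_{\rm d}(x)=b\log(1+x)$ with $0<b\le a$, and let the access probabilities be uniform. Then H-GMS is throughput-optimal with local traffic if and only if $b<\min\{a,1\}$.*

## V. Fluid Limits

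Fix a horizon $T$. We track external arrivals at each link, forwardings between each pair of links, and activations and releases by each contender. For one such type of event and a window of consecutive slots, let $S$ be the number of occurrences. Let $A$, the *compensator*, be the sum over the window of the event's conditional probabilities given everything decided earlier.

A path with $\|Q(0)\|\le2r$ is *$r$-typical* if
$$|S-A|\le A/\log r+\log^3r \tag{2}$$
for all types and all windows in the first $\lceil Tr\rceil$ slots. For $|\gamma|\le1$, $\exp(\gamma(S-A)-\gamma^2A)$ is a supermartingale in the right end of the window. Taking $\gamma=\pm1/\log r$ and a union bound shows that, for large $r$, a path is $r$-typical with probability at least $1-1/r$.

Scale time and space by $r$. By the Arzelà–Ascoli theorem, every sequence of typical paths with $r\to\infty$ has a subsequence along which the queues and cumulative counts converge uniformly to Lipschitz functions. We call any such limit a *fluid limit*. Statements about its derivatives hold almost everywhere.

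Write $u_i,d_i$ for the fluid queues, and put $q_i=u_i$ for $i\ge1$ and $q_0=\max_jd_j$. Let $x_k$ be the rate of slots initiated by contender $k$. Let $\theta_j$ be the rate of slots initiated by DL $j$, so that $x_0=\sum_j\theta_j$. By (2), arrivals and forwardings occur at their mean rates. A link transmits at most at the rate at which it is scheduled, with equality when its fluid queue is positive.

**Lemma 1.** *Whenever the fluid state is nonzero, the following hold.*

*(a) $\sum_kx_k=1$, and slots with an empty initiator have rate zero.*

*(b) Under (1) or (B), $\theta_j=0$ unless $d_j=q_0$.*

*(c) Under (1), $x_0=0$ if some $u_i>0$.*

*(d) Under (B), $x_k=\alpha_kq_k^b\big/\sum_l\alpha_lq_l^b$.*

The proof is in Appendix B.

We use the standard fluid criterion [8], [15]: *if, for some $T$, every fluid limit of initial norm one vanishes at time $T$, then the chain is stable.* Indeed, compactness and bounded increments give $\mathbb E\|Q(\lceil Tr\rceil)\|=o(r)$ uniformly over $\|Q(0)\|=r$, and the state-dependent Foster criterion applies.

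## VI. Proof of Theorem 1

### A. Aggressive Weights

Assume (A). Let users 1 and 3 be HD and user 2 be FD. Take
$$\lambda_1=\lambda_2=\tfrac18,\qquad\lambda_3=\tfrac34-\varepsilon,\qquad P_{12}=1,$$
with no other traffic. Then $\rho=1-\varepsilon$. Define
$$W=\tfrac12(3U_1+U_2+D_2)+U_3,\qquad\Delta=U_1+D_2-U_2 .$$
On average, external arrivals add $1-\varepsilon$ to $W$ and $0$ to $\Delta$ per slot.

A transmission on UL 1, on UL 3, or on both links of user 2 lowers $W$ by one and preserves $\Delta$. Call every other slot *lossy*. Service in a lossy slot lowers $W$ by at most $1/2$ and changes $\Delta$ by at most one.

A *stage* starts from any state, say with $W=r$, and lasts $\lceil60r\rceil$ slots. Let $\mathcal A$ be the event that, in every window of the stage, each external arrival count is within $\varepsilon r$ of its mean. Kolmogorov's inequality gives $\mathbb P(\mathcal A^c)\le C/(\varepsilon^2r)$. On $\mathcal A$, throughout the stage,
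$$W\ge(1-64\varepsilon)r+\tfrac12(\text{number of lossy slots so far}). \tag{3}$$

**Lemma 2.** *There are $\delta,\pi>0$ such that, for every $\varepsilon\le\delta$ and all large $r$, with probability at least $\pi$ the event $\mathcal A$ holds and the stage has at least $\delta r$ lossy slots.*

*Proof.* Let $\mathcal E$ be the event that, within the stage:

- the first five idle slots, including the initial state if it is idle, are followed by activations of contenders $2,1,0,3,2$, in this order;
- no initiator releases while its queue exceeds $\delta r$.

Given the past, the next slot complies with probability at least $\alpha_{\min}/2$ on at most five occasions, and at least $1-1/(\kappa\delta r)$ otherwise. Hence
$$\mathbb P(\mathcal E)\ge(\alpha_{\min}/2)^5\big(1-1/(\kappa\delta r)\big)^{\lceil60r\rceil}\ge2\pi$$
for large $r$, with $\pi>0$ independent of $\varepsilon$. It suffices to show that $\mathcal A\cap\mathcal E$ forces $\delta r$ lossy slots.

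Suppose that it does not. Then $W=r+O(\delta r)$ and $\Delta=\Delta(0)+O(\delta r)$ throughout the stage, with absolute constants. Every queue is at most $2W$, and an initiator receives packets at rate at most $3/4$ during its visit. Slots with an empty initiator are lossy, so for small $\delta$ each visit lasts at most $9r$ slots. The initial visit and the five prescribed visits therefore all end within the stage.

After the first prescribed visit, $U_2\le\delta r$. Hence $\Delta\ge-O(\delta r)$ throughout the stage. After the second, $U_1\le\delta r$. The third lasts at most $2r+O(\delta r)$ slots, since no packet joins a DL during it. At its end, say slot $n_3$,
$$D_2\le\delta r,\qquad U_1\le r/4+O(\delta r),\qquad U_2=U_1+D_2-\Delta\le U_1+O(\delta r).$$
It follows that $U_3\ge r/2-O(\delta r)$.

The fourth visit thus lasts at least $r/2-O(\delta r)$ slots, during which $U_1$ gains at least $r/16-O(\delta r)$. After the fifth, $U_2\le\delta r$, and so
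$$\Delta\ge U_1(n_3)+r/16-O(\delta r)\ge\Delta(n_3)+r/16-O(\delta r).$$
For a small absolute $\delta$, this is a contradiction. ∎

Choose $\varepsilon$ so small that
$$\frac{1-\pi}{1-64\varepsilon}+\frac{\pi}{1-64\varepsilon+\delta/2}=1-\gamma<1 .$$
Run stages consecutively, and record $R/W$ at the end of each, for a large constant $R$. Set the recorded value permanently to $1$ once $\mathcal A$ fails or a stage ends with $W\le R$. From $W=r>R$, Lemma 2 and (3) bound the next expected value by
$$(1-\gamma)R/r+C/(\varepsilon^2r)\le R/r .$$
The recorded values therefore form a nonnegative supermartingale. From $W\ge2R$, they never reach $1$ with probability at least $1/2$. On that event the system never empties, so the chain is transient.

### B. Sublinear Weights

Assume (B), with uniform access probabilities. The proof has three parts: (i) the network and its fluid equations, (ii) a growing fluid cycle, and (iii) transience of the chain. Symbols from Section VI-A are redefined here.

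**Part (i): The Network and Its Fluid Equations.**

Fix $p\in(0,1/100]$ so small that
$$s_*:=(5p)^{1/b}\le p/8,\qquad(1+p)^{1/b}\le1.1 .$$
This is possible because $b<1$. We then choose an integer $K$ large, $\eta$ small, and $\varepsilon$ small, in this order. Constants in $O(\cdot)$ depend only on $b$ and $p$, and $o(\cdot)$ refers to $\varepsilon\to0$. Put
$$\nu=K^{-b},\qquad\delta=\frac{p\varepsilon}8,\qquad\lambda_1=\frac{1-\nu-\varepsilon-\delta}{1+p},\qquad\lambda_2=p\lambda_1+\delta .$$

User 1 is HD, user 2 is FD, and $P_{12}=p$. There are $K$ further HD users, each with external DL rate $\nu/K$. There is no other traffic, so $\rho=\lambda_1+\lambda_2+\nu=1-\varepsilon$.

Let $\sigma$ be the difference between the largest and smallest of these $K$ download queues. In a fluid limit, $\sigma$ is nonincreasing, because by Lemma 1(b) the smallest is not served while $\sigma>0$. Until Part (iii), we assume $\sigma=0$.

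Write $h=u_1$, $u=u_2$, $d=d_2$, and $\theta=\theta_2$. Let $y$ be the sum of the download queues, and put
$$s=\frac uh,\qquad m=\frac yh,\qquad v=\frac{\max\{d,y/K\}}h .$$
Lemma 1(d) gives
$$x_1=\frac1{1+s^b+v^b},\qquad x_2=s^bx_1,\qquad x_0=v^bx_1 .$$
In particular, $x_0=\nu m^bx_1$ when $d\le y/K$. Define the excess rates $c=x_1-\lambda_1$ and $e=x_0-\nu$. Then
$$x_1(p-s^b)=(1+p)c+e-\varepsilon-\delta . \tag{4}$$

While $h,y>0$, the fluid equations are
$$\begin{aligned}h'&=-c,&u'&=c+e-\varepsilon-\theta+\xi,\\ y'&=\theta-e,\qquad&d'&=x_1(p-s^b)-\theta+\zeta.\end{aligned} \tag{5}$$
Here $\xi,\zeta\ge0$ are rates of unused service, with $\xi=0$ if $u>0$ and $\zeta=0$ if $d>0$. Also, $\theta=0$ if $d<y/K$, and $\theta=x_0$ if $d>y/K$. For
$$W=h+u+y,\qquad\Delta=ph+d-u,$$
we obtain
$$W'=-\varepsilon+\xi,\qquad\Delta'=-\delta+\zeta-\xi . \tag{6}$$
We normalize $W(0)=1$ and take $T=1/(2\varepsilon)$, so that $W\ge1/2$ on $[0,T]$.

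The region $\mathcal R=\{v\le1,\ s\le s_*\}$ is invariant. If $v\ge1$, then $x_1\le1/2$ and $h'\ge0.4$, which exceeds the inflow of every DL. If $v\le1$ and $s_*\le s\le p$, then
$$hs'\le\lambda_2-x_1(s^b-s)\le p-4p/3<0 .$$
In $\mathcal R$ we have
$$x_1\ge\tfrac13,\qquad\tfrac78ph\le ph-u\le\Delta\le2h . \tag{7}$$
Moreover, $y$ decreases only when $d\le y/K$ and $e>0$, which forces $m>1$ and hence $y\ge W/3$. Since $h\ge y/K$, both $h$ and $y$ stay positive.

**Part (ii): A Growing Cycle.**

Consider the nonempty cone
$$\mathcal O=\{|c|<\eta,\ |e|<\eta,\ d<y/(2K)\},$$
which is relatively open in the nonnegative orthant.

**Proposition 2.** *Every fluid limit with $\sigma=0$ that starts in the closure of $\mathcal O$ with $W=1$ enters $\mathcal O\cap\{W>1+p/4\}$ before time $T$.*

*Proof.* Suppose that $d\le y/K$ and $|c|,|e|\le\sqrt\eta$. For small $\eta$ and $\varepsilon$, $s^b$ is close to $p$ and $m^b$ is close to $1/\lambda_1$. The state therefore lies in $\mathcal R$, and
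$$1\le m\le1.2,\qquad h,y\ge0.4W,\qquad s\ge(p/2)^{1/b},\qquad x_0,x_1,x_2\ge\nu/2 . \tag{8}$$
This applies at time $0$, so (7) holds throughout. We follow four phases.

*Phase 1: DL 2 slowly becomes a longest DL.* Let $t_1$ be the first time at which $d=y/K$. Before $t_1$, $\theta=0$. Write $(z_1,z_2,z_0)=(h,u,y)$, $g_i=z_i'/z_i$, and $\bar g=\sum_ix_ig_i$. While $u>0$, differentiation gives
$$x_i'=bx_i(g_i-\bar g),\qquad g_i'=-\frac{bx_i}{z_i}(g_i-\bar g)-g_i^2 . \tag{9}$$
Let $\omega=\max_ig_i-\min_ig_i$. Since $\sum_iz_ig_i=-\varepsilon$, we have $|g_i+\varepsilon/W|\le\omega$. Hence
$$c=\varepsilon h/W+O(\omega),\qquad e=\varepsilon y/W+O(\omega). \tag{10}$$

As long as $|c|,|e|\le\sqrt\eta$, (8) and (9) give
$$\omega'\le-\big(b\nu/2-O(\sqrt\eta)\big)\omega\le-b\nu\omega/4 .$$
Since $\omega(0)=O(\eta)$, (10) shows that $|c|$ and $|e|$ remain $O(\eta)<\sqrt\eta$. These estimates therefore hold up to $t_1$.

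Define, for $c$ and $m$ regarded as free variables,
$$\begin{aligned}G(c,m)&=(1+p)c+(1+1/K)\,\nu\big((\lambda_1+c)m^b-1\big)-\varepsilon-\delta,\\ H(c,m)&=(1+p)c+(1+1/K)\,cm-\varepsilon-\delta .\end{aligned}$$
Whenever $d<y/K$, (4) and (5) give $(d-y/K)'=G+\zeta$. In this phase, by (7), (8), and (10), both $G$ and $H$ are of the form
$$\varepsilon\,\frac{ph-u+y/K}W-\delta+O(\omega)\ \ge\ \frac{p\varepsilon}5-O(\omega).$$

The gap $y/K-d$ starts in $[0.2/K,\,1/K]$. It closes at a rate between $p\varepsilon/5-O(\omega)$ and $O(\varepsilon+\omega)$. The upper bound also holds when $d=0$, where the rate is $e/K$. Furthermore, $\int\omega=O(\eta/\nu)$, which is negligible compared with $1/K$ for small $\eta$.

It follows that $t_1\le6/(pK\varepsilon)$, and that $t_1$ is at least a positive constant times $1/(K\varepsilon)$. The lower bound gives $\omega(t_1)=o(\varepsilon)$. Thus, at $t_1$,
$$\frac\varepsilon3<c<\varepsilon,\qquad G,H>0,\qquad m\ge1,\qquad W\ge1-\frac6{pK},\qquad\Delta\ge0.35\,pW . \tag{11}$$

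*Phase 2: UL 1 drains and the downloads accumulate.* Let $J$ be the maximal interval starting at $t_1$ on which $c>\varepsilon/4$, $G>0$, $H>0$, and $m<\sqrt K$. Since $G>0$, we have $d\ge y/K$ on $J$, and hence $\zeta=0$. At almost every time in $J$, one of two cases holds.

- If $d>y/K$, then $y'=\nu$ and $d'=(1+p)c-\nu-\varepsilon-\delta$. When $u>0$, also $u'=c-\nu-\varepsilon$.
- If $d=y/K$, then $y'=Kd'$ and $(K+1)d'=(1+p)c-\varepsilon-\delta$. When $u>0$, also $u'=d'-pc+\delta$.

In the first case, $y'>0>h'$. In the second, $hm'=KH/(K+1)>0$. Hence $m$ increases on $J$.

We claim that, wherever $c<\nu/4$ on $J$, $s$ is nonincreasing and
$$(s^b+v^b)'\le-\frac{bpc}{5h}. \tag{12}$$
In the first case, $hs'=u'+sc\le0$ if $u>0$, and $s'=0$ almost everywhere on $\{u=0\}$. Also, $hv'=d'+vc\le-c$. Since $v^{b-1}\ge1$, (12) follows.

In the second case, $v=m/K\le K^{-1/2}$. Thus $x_2\ge\lambda_2-c-K^{-b/2}>0$ for large $K$, and so $u>0$. Using $d'\le2c/K$, $\delta\le pc/2$, $s\le p/8$, and $m\ge1$, we get
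$$hs'\le\frac{2c}K-\frac{pc}2+\frac{pc}8\le-\frac{pc}4,\qquad h(v^b)'=bv^b\Big(\frac{Kd'}m+c\Big)\le3bK^{-b/2}c .$$
Since $s^{b-1}\ge1$, (12) follows for large $K$.

On the intervals in question, $s$ is monotone and Lipschitz, so $s^b$ is absolutely continuous and (12) can be integrated. With $x_1\ge1/3$ and $h\le1$, it gives $c'\ge bpc/45$. Therefore, on $J$,
$$c(t)\ge\min\big\{c(t_1)\exp\big(bp(t-t_1)/45\big),\ \nu/4\big\}.$$

Both $G$ and $H$ increase in $c$ and in $m$, so they never fall below their values at $t_1$. Since $h'=-c$ and $h>0$, the length of $J$ is $o(1/\varepsilon)$. Hence $J$ ends at a time $t_2$ with $m=\sqrt K$.

By (6), $W+\Delta$ decreases by only $o(1)$ on $J$. At $t_2$, (7) gives $\Delta\le2W/\sqrt K$. Together with (11), this yields
$$W(t_2)\ge\frac{(1+0.35p)\big(1-6/(pK)\big)-o(1)}{1+2/\sqrt K}\ge1+0.3p . \tag{13}$$
Also, $(W+\Delta)(t_2)\le(W+\Delta)(t_1)\le2$, so $\Delta(t_2)\le4/\sqrt K$.

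*Phase 3: DL 2 empties.* While $d>0$, we have $\Delta'\le-\delta$, whereas $\Delta\ge0$ by (7). So $d$ first reaches zero at a time
$$t_3\le t_2+\frac{32}{p\varepsilon\sqrt K}.$$
For large $K$, (6), (7), and (13) show that at $t_3$,
$$1+0.28p\le W\le2,\qquad h\le\frac5{p\sqrt K},\qquad m\ge\frac{p\sqrt K}5 .$$
Thus $x_0=\nu m^bx_1\ge2\nu$, that is, $e\ge\nu$. Just before $t_3$ we have $0<d<y/K$, and so $d'=x_1(p-s^b)$. By continuity, $s^b\ge p$ at $t_3$.

*Phase 4: The downloads drain and UL 1 refills.* Let $t_4$ be the first time after $t_3$ at which $e=\eta/4$. Until then, $e>\varepsilon+\delta$, so by (4), $s^b\ge p$ implies $c<0$. If $d<y/K$ and $s^b=p$, then
$$hs'=\delta-(p-s)c>0 .$$
Hence $s^b\ge p$ persists while $d<y/K$. By (5), this in turn keeps $d=0$.

Throughout this phase, therefore, $c<0$, (9) holds, and $y'=-e\le-\eta/4$. It follows that $t_4-t_3\le8/\eta$.

At $t_4$ we have $x_0'\le0$, so (9) gives $(x_1+x_2)g_0\le x_1g_1+x_2g_2$. Consequently,
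$$-\frac ey\le\frac{x_1|c|}h+\frac{x_2(e-|c|)}u .$$
Multiplying by $h/x_1$ and using $m>1$ and $x_1\ge1/3$ gives
$$|c|\,(s^{b-1}-1)\le e\,(s^{b-1}+3).$$
Since $s^{b-1}\ge5p/s_*\ge40$, we obtain $|c|\le2e<\eta$. The state at $t_4$ is thus in $\mathcal O$. Finally, for large $K$ and small $\varepsilon$,
$$W(t_4)\ge1+0.28p-\frac{8\varepsilon}\eta>1+\frac p4,\qquad\varepsilon t_4\le\frac6{pK}+\frac{32}{p\sqrt K}+o(1)<\frac12 .\qquad∎$$

**Part (iii): Transience.**

Define $h,u,d,y,W,\sigma$ in the same way for the actual queues. Call a state *$\chi$-good* if $(h,u,d,y)\in\mathcal O$ and $\sigma\le\chi W$.

There are $\chi,R>0$ such that every $r$-typical path from a $\chi$-good state with $W=r\ge R$ avoids the empty state and visits $\mathcal O\cap\{W>(1+p/4)r\}$ within the horizon. Otherwise, counterexamples with $\chi\to0$ and $r\to\infty$ would have a fluid limit with $\sigma=0$ that contradicts either $W\ge1/2$ or Proposition 2.

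Fix this $\chi$. Since $\sigma$ is nonincreasing in every fluid limit, we can enlarge $R$ so that these paths also satisfy $\sigma\le(1+p/4)\chi r$ throughout. Thus, with probability at least $1-1/r$, the chain reaches a $\chi$-good state with $W>(1+p/4)r$ before it empties.

Good states with $d=0$ and arbitrarily large $W=r_0$ are reachable, through arrivals during idle slots. By the strong Markov property, the probability of ever emptying from such a state is at most
$$\sum_{j\ge0}\frac1{(1+p/4)^jr_0},$$
which is less than one for large $r_0$. This completes the proof of Theorem 1. ∎

## VII. Loss of the FD Gain: Proof of Theorem 2

In a fluid limit, consider the outstanding transmissions
$$\sum_i\Big(1+\sum_jP_{ij}\Big)u_i+\sum_jd_j .$$
By Lemma 1(a), this quantity has derivative at most $\rho_{\rm HD}-1$ while it is positive. The first assertion follows from the fluid criterion.

For the second, arrange $M^2$ FD users $(k,i)$ in $M$ rows of length $M$. For $i<M$, user $(k,i)$ sends to $(k,i+1)$ at rate $\lambda=\rho/M^2$. There is no other traffic, so the load is $\rho$. Set $\alpha_{(k,i)}=\eta^{M+1-i}$ for a small $\eta>0$, and give the remaining probability to the AP. Constants in this section may depend on $M$ and the weights, but not on $\eta$.

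Suppose that the chain is stable, and consider it in steady state. Call a slot *double* if it carries two packets. Every link transmits at its load, so
$$2M(M-1)\lambda\le1+(\text{rate of double slots}). \tag{14}$$

Under (A), a visit that starts with queue length $x\ge1$ lasts at least $x/2$ slots with probability at least
$$\big(1+2/(\kappa x)\big)^{-x/2}\ge\exp(-1/\kappa).$$
After an idle slot, a contender activates with probability at least half its access probability. Its visits occupy a fraction at most one of all slots. Hence, with $C=4\exp(1/\kappa)$,
$$\mathbb E\big[U_{(k,i)};\,\text{idle}\big]\le C/\alpha_{(k,i)},\qquad\mathbb E\big[\max_jD_j;\,\text{idle}\big]\le C/\alpha_0 . \tag{15}$$

Cut time into *epochs*, starting a new one at each activation by a user. In an epoch started by $(k,i)$, call the users $(k,j)$ with $j>i$ *exposed* and all others *shielded*. Number the rows so that the DL selected when all DLs are empty lies in row 1. We bound three classes of double slots.

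**Row 1.** Its double slots have rate at most $M\lambda$.

**Exposed users.** Each double slot uses a UL packet. Packets that arrive at a currently exposed user have rate at most $M\lambda$. By (15), packets already waiting at an exposed user when an epoch begins contribute a rate of at most
$$\sum_k\sum_{i<j}\alpha_{(k,i)}\,\mathbb E\big[U_{(k,j)};\,\text{idle}\big]=O(\eta).$$

**Shielded users outside row 1.** Let $a_{k,j}$ be the rate of DL transmissions to $(k,j)$ while it is shielded. Clearly $a_{k,1}=0$. For $j>1$, packets present at the start of an epoch contribute at most $(1-\alpha_0)C/\alpha_0=O(\eta)$.

Every other such packet was sent by $(k,j-1)$ in the same epoch. That user is shielded and did not start the epoch, so it sends only during AP visits to its DL. Since $k\ne1$, each of these visits begins with a DL transmission. The DL receives nothing during the visit, and once it is empty the visit lasts $w_{\rm d}(0)$ further slots on average. Therefore
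$$a_{k,j}\le O(\eta)+\big(1+w_{\rm d}(0)\big)a_{k,j-1},$$
and induction gives $a_{k,j}=O(\eta)$.

Substituting the three bounds into (14) gives $2M(M-2)\lambda\le1+O(\eta)$, that is,
$$\rho\le\frac M{2(M-2)}+O(\eta).$$
For $\rho>1/2$, this fails if we take $M$ large and then $\eta$ small. ∎

## VIII. Restoring Throughput Optimality: Proof of Theorem 3

Assume (1) and $\rho<1$, and take a fluid limit of initial norm one. While some UL is positive, Lemma 1(a) and (c) show that the ULs transmit at total rate one. Hence $(\sum_iu_i)'\le\rho-1$, and all ULs are zero from time $1/(1-\rho)$ onward.

After that time, UL $i$ transmits at rate $\lambda_i$, so DL $j$ receives fluid at rate $\lambda_j^{\rm d}$. Suppose that $q_0>0$, and let $S=\{j:d_j=q_0\}$. Lemma 1(a) gives $x_i\le\lambda_i$ for each user. Lemma 1(b) shows that all AP-initiated service goes to $S$. At almost every such time, $d_j'=q_0'$ for all $j\in S$, and so
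$$\begin{aligned}|S|\,q_0'&=\sum_{j\in S}\lambda_j^{\rm d}-x_0-\sum_{j\in S\cap\mathcal N_F}x_j\\&=\sum_{j\in S}\lambda_j^{\rm d}+\sum_{i\ge1,\ i\notin S\cap\mathcal N_F}x_i-1\ \le\ \rho-1 .\end{aligned}$$
The inequality holds because each FD user appears in exactly one of the last two sums. Thus $q_0'\le-(1-\rho)/N$ while $q_0>0$, and all fluid queues vanish by a fixed time. The fluid criterion completes the proof. ∎

## IX. Conclusion

Forwarding through the AP can destabilize H-GMS in cells where GMS is stable. This occurs for weights of at least linear growth and for common sublinear power weights. A slower weight at the AP gives the ULs priority on the fluid scale and restores the full capacity region.

Several questions remain. Theorem 1 establishes instability only close to capacity, while the factor $1/2$ in Theorem 2 uses unequal access probabilities, so the worst-case loss under uniform access is open. We have not settled slowly varying common weights, such as $f(x)=\log\log(x+3)$, or the variants H-GMS-R and H-GMS-E of [1]. The delay cost of slowing the AP also remains to be determined.

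## Appendix A: Proof of Proposition 1

Define fluid limits as in Section V, tracking only arrivals and forwardings. Let $z_j=d_j+\sum_iP_{ij}u_i$. Then $z_j'$ equals $\lambda_j^{\rm d}$ minus the transmission rate of DL $j$. We use the Lyapunov function of [1], with $z_j$ in place of $d_j$:
$$V=\sum_{j\in\mathcal N_F}\max\{u_j,z_j\}+\sum_{j\in\mathcal N_H}(u_j+z_j).$$

Let $q_{\max}>0$ be the largest fluid queue. GMS selects only links of this length, so an HD link transmits at the full rate at which it is scheduled.

Suppose that FD user $j$ is scheduled at rate $\mu_j>0$, so that $\max\{u_j,d_j\}=q_{\max}$. If $u_j\ge z_j$, then $u_j=q_{\max}>0$. If $z_j>u_j$, then $d_j>0$, since otherwise
$$u_j=q_{\max}\ge\sum_iP_{ij}u_i=z_j .$$
In both cases, the maximum is attained by a component whose link transmits at rate $\mu_j$. The term of user $j$ therefore has derivative at most $\max\{\lambda_j,\lambda_j^{\rm d}\}-\mu_j$. This bound also holds when $\mu_j=0$.

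Summing gives $V'\le\rho-1$ while $V>0$, and the fluid criterion applies. ∎

## Appendix B: Proof of Lemma 1

Fix a time $t$ with nonzero fluid state, and consider the slots in $[rt,r(t+\tau)]$ for small $\tau>0$. Let $I$ be the number of idle slots and $T_k$ the number initiated by contender $k$. Write $w_k$ for the weight of contender $k$. In any window, its numbers of activations and releases differ by at most one. The total number of releases is at most $I+1$.

*(a)* Choose $k$ with $q_k=q_k(t)>0$, and take $\tau\le q_k/8$. If $I>0$, consider the part of the window from its first idle slot onward. There, every visit by $k$ has an initiator queue of at least $q_kr/2$. The release compensator of $k$ is thus $O(r/w_k(q_kr/2))$, while its activation compensator is at least $\alpha_k(I-1)/2$. By (2),
$$I=O\big(r/w_k(q_kr/2)+\log^3r\big)=o(r). \tag{16}$$
An initiator that is empty at the start of a slot holds at most two packets at its end. It then releases with probability bounded away from zero. By (2), there are $O(I+\log^3r)=o(r)$ such slots.

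*(b)* Under (1) or (B), $w_{\rm d}(x)=O(x^\beta)$ for some $\beta<1$. All queues are at most $Cr$ within the horizon. A visit contains no release, so (2) bounds its release compensator by $2\log^3r$. Every AP visit therefore lasts $O(r^\beta\log^3r)=o(r)$ slots. Apart from the visit in progress at time zero, the initiating DL is consequently within $o(r)$ of a longest DL.

*(c)* Applying (2) to the AP's releases gives
$$T_0=O\big((1+w_{\rm d}(Cr))(I+\log^3r)\big).$$
If $u_i(t)>0$, then (16) with $k=i$ and (1) show that $T_0=o(r)$.

*(d)* Put $\hat I=Iw(r)/r$, which is bounded by (16). By the proof of (b), the initiator queue of contender $k$ is $(q_k+O(\tau))r$ in all but $o(r)$ of its slots.

If $q_k>0$, its activation compensator is $\alpha_kI(1+o(1))+O(1)$. Its release probability per slot is $1/\big(w(r)(q_k^b+O(\tau)+o(1))\big)$. Comparing activations and releases through (2), and using $w(r)\log^3r=o(r)$, gives
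$$T_k/r=\alpha_k\big(q_k^b+O(\tau)\big)\hat I+o(1).$$
If $q_k=0$, the same comparison gives $T_k/r\le O(\tau^b)\hat I+o(1)$.

By (a), $\sum_kT_k/r\to\tau$. Letting $r\to\infty$, dividing by $\tau$, and then letting $\tau\to0$ proves the formula. ∎
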